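\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mpi}[1]{\textsf{MPI\_\-#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Asymptotically Volume-optimal, Randomized Reduce-scatter for Every
  Finite Commutative Monoid,\\ with Consequences for Allreduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Reduce-scatter and allreduce algorithms for $p$ processors are called
  volume optimal when each processor sends $p-1$ and $2(p-1)$ blocks,
  respectively. Tr\"aff meets these bounds in $\ceil{\log_2 p}$ and
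  $2\ceil{\log_2 p}$ rounds. The bounds treat the reduction operator as a
  black box. We determine how many bits reduce-scatter needs when the
  operator is known. For every finite commutative monoid $M$ and vectors of
  $m\geq p$ elements, with shared randomness, error probability $1/m$ and
  free local computation, the least total volume is $(\rho(M)+o(1))(p-1)m$
  bits as $p\to\infty$, where $\rho(M)$ is a two-party information cost. Any
  constant above $\rho(M)$ is reached in $\ceil{\log_2 p}+O(1)$ rounds. For
  $b$-bit elements, $\rho(M)=b$ if and only if $M$ is a group. The constant
  is about $0.4827b$ for bitwise or, and $O(\log b)$ for maximum. In the
  same model and for large $p$, we solve allreduce in $O(\log p)$ one-ported
  rounds with a worst-case bandwidth term of $(b+\rho(M)+\eps)m$ bits. This
  beats the usual $2bm(p-1)/p$ whenever $M$ is not a group. For groups, we
  show that deterministic algorithms with a fixed schedule and arbitrarily
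  coded messages need $2\ceil{\log_2 p}$ rounds to match the usual bandwidth
  term when $p$ is odd, and exactly one round less when $p$ is even.
\end{abstract}

\section{Introduction}

Reduction collectives account for much of the communication in many parallel
applications, and their algorithms are judged by two numbers: how many
rounds they take and how much data they move. This paper is about the least
possible values of these numbers for a given reduction operator.

Let $(M,\oplus)$ be a finite commutative monoid, that is, a finite set with
an associative and commutative operator and a neutral element $0$. We write
$N=|M|\geq 2$ and $b=\log_2 N$. Each of $p\geq 2$ processors $r$,
$0\leq r<p$, has a vector $V_r\in M^m$, and the task is to compute
\begin{eqnarray*}
  W[j] & = & \bigoplus_{r=0}^{p-1}V_r[j]
\end{eqnarray*}
for each of the $m$ \emph{columns} $j$. In the \emph{reduce-scatter} problem,
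each column has a given \emph{owner}, which must obtain $W[j]$. This covers
the MPI collectives \mpi{Reduce\_\-scatter\_\-block},
\mpi{Reduce\_\-scatter} and \mpi{Reduce}~\cite{MPI}. In the \emph{allreduce}
problem, every processor must obtain all of $W$. Communication is one-ported,
with simultaneous send and receive. The \emph{volume} of an algorithm is the
total number of bits sent by all processors. Its \emph{bandwidth term} is the
sum over the rounds of the longest message in the round.

Our starting point is the pair of circulant graph algorithms by
Tr\"aff~\cite{Traff}. For equal blocks, they solve reduce-scatter in
$\ceil{\log_2 p}$ rounds with volume $(p-1)bm$, and allreduce in
$2\ceil{\log_2 p}$ rounds with bandwidth term $2bm(p-1)/p$. The arguments by
which these amounts are optimal~\cite{Barnett,PatarasukYuan} count partial
results. They do not apply to messages that are anything other than partial
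results, although a library knows its predefined operators and may send what
it likes. They also leave open whether the doubled number of rounds for
allreduce is needed.

Our main result is the leading constant of the reduce-scatter volume for
every $M$. We define a number $\rho(M)$ by a problem with two parties that
hold one element each. Every algorithm with error probability $\delta$ has
volume at least $(\rho(M)-\eta(\delta))(p-1)m$, where $\eta(\delta)\to 0$ as
$\delta\to 0$ (Theorem~\ref{thm:lower}). For fixed $M$ and $\eps>0$, large
$p$ and $m\geq p$, a randomized algorithm with exponentially small error has
volume $(\rho(M)+\eps)(p-1)m$ and takes only $\ceil{\log_2 p}+O(1)$ rounds
(Theorem~\ref{thm:redscat}). It follows that the volume of Tr\"aff's
algorithm is asymptotically optimal precisely for groups. Under the same
assumptions, we get an allreduce algorithm with bandwidth term
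$(b+\rho(M)+\eps)m$ (Theorem~\ref{thm:allreduce}). For the maximum of long
words, this is close to half of the usual term and close to best possible.
Both algorithms use shared randomness, and we do not charge for their local
computation. Finally, for groups and deterministic algorithms with a fixed
schedule, we find the exact number of rounds needed to match the bandwidth
term of Tr\"aff's allreduce algorithm (Theorem~\ref{thm:rounds}).

The bit complexity of reduction has been studied up to constant factors.
Phillips, Verbin and Zhang~\cite{PVZ} prove $\Omega(pm)$ bounds for
coordinate-wise exclusive or, or, and and by \emph{symmetrization}, in which
one processor plays against all others. Braverman et al.~\cite{BEOPV} bound
multiparty set disjointness by a sum of information costs, one for each
processor. Such arguments count a message at both of its ends, or route it
through a coordinator, and thereby lose a factor of two. We use essentially
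the sum of~\cite{BEOPV}, but show that it bounds the volume without this loss.

Exact constants are known for two parties, where amortized communication
equals information cost~\cite{MaIshwar,BravermanRao,Braverman}. Braverman,
Garg, Pankratov and Weinstein~\cite{BGPW} found the constant $0.4827$ for
two-party set disjointness. We borrow three techniques from this line of
work: compression by rejection sampling~\cite{BravermanRao}, the direct sum
embedding~\cite{BBCR}, and the completion of a protocol with small error to
one without error~\cite{BGPW,DFHL}. We prove the versions that we need.

Coded allreduce over finite fields is studied by Zhou and Sun~\cite{ZhouSun},
and Sun~\cite{Sun} gives an entropy converse for its secure variant. These
works concern rates rather than rounds. For uncoded schedules on tori, Lu et
al.~\cite{Lu} show that minimum volume and minimum number of rounds together
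force an exchange between two roots. Theorem~\ref{thm:rounds} likewise comes
from the equality case of a volume bound, but holds for arbitrary messages.

\section{The Algorithms}

An algorithm runs in a fixed number of synchronous rounds. In a round, a
processor may post one send and one receive operation. Partners, lengths and
contents are arbitrary functions of what the processor knows. Sends and
receives must match, and a receive names both the sender and the length, so
no information is passed by silence or timing. A randomized algorithm is a
probability distribution over finitely many such algorithms, the choice being
made by a shared \emph{seed}. Its \emph{error} is the probability that some
result is wrong, for the worst input. Our upper bounds on volume and
bandwidth term hold for every input and seed. The lower bound on the volume
holds even for the expectation over the seed. With $R$ rounds and bandwidth
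term $L$, the communication time in the linear cost model is at most
$\alpha R+\beta L$.

We use the following from~\cite[Theorems~1 and~2]{Traff}. On $g$ processors,
reduce-scatter with any block sizes can be done in $\ceil{\log_2 g}$ rounds
with $g-1$ transfers of one element per column. With equal blocks, allreduce
can be done in $2\ceil{\log_2 g}$ rounds with a bandwidth term of $2(g-1)$
blocks. Logarithms are binary, and $H$ and $I$ denote entropy and mutual
information.

A pair $(x,y)\in M^2$ is \emph{stable} if adding $x$ to $y$ can be undone,
that is, if $y\oplus x\oplus z=y$ for some $z\in M$. The set
$y\oplus x\oplus M$ is always contained in $y\oplus M$, and it is strictly
smaller when $(x,y)$ is unstable. A long sum therefore has fewer than $N$
unstable steps, which is why only stable pairs will affect the cost. A
distribution on $M^2$ is stable if it is supported on stable pairs.

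Let Alice hold $x\in M$ and Bob hold $y\in M$. In a \emph{protocol}, they
alternately send a fixed number of messages from a finite alphabet, each
drawn from a distribution that depends on the speaker's input and the earlier
messages. A protocol is a \emph{dialogue} if $y$ and the transcript $\Pi$
determine $x\oplus y$ with certainty for \emph{all} pairs, stable or not. For
inputs $(X,Y)$ with distribution $\mu$, let
$\cost_\mu(\pi)=I(\Pi;X\mid Y)+I(\Pi;Y\mid X)$ be the usual information cost
of a protocol $\pi$. Public coins are free, since Alice can send them at no
cost. We define
\begin{eqnarray*}
  \rho \;=\; \rho(M) & = &
  \sup_{\mu\ \mathrm{stable}}\ \inf_{\pi\ \mathrm{dialogue}}\cost_\mu(\pi)
  \quad .
\end{eqnarray*}
Alice can always send $x$, so $\rho\leq b$.

\paragraph{Example:} In a group, all pairs are stable. For maximum, the
stable pairs are those with $x\leq y$. Here Bob already holds the result, and
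the whole cost lies in making sure of this. For one-bit elements and the
uniform distribution on the three stable pairs, sending $x$ costs
$H(X\mid Y)=2/3$. Section~\ref{sec:mpi} shows that longer dialogues do better.

\subsection{Reducing Two Almost Stable Vectors}

The \emph{type} of a collection of vectors of equal length is the empirical
distribution of its columns. Distances between distributions are in total
variation.

\begin{lemma}
  \label{lem:compress}
  For every $\eps>0$ there are $\theta\in(0,1)$, $c>0$ and integers
  $\kappa,\ell$ such that the following holds for all large $n$. There are
  $\kappa$ two-party procedures with shared randomness for inputs
  $x,y\in M^n$. Each has at most $\ell$ messages of fixed directions and
  fixed lengths, with at most $(\rho+\eps)n$ bits in total. Every
  distribution $\nu$ on $M^2$ that gives the unstable pairs probability at
  most $\theta$ can be assigned one of the procedures, called its
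  \emph{class}, which gives Bob $x\oplus y$ with probability at least
  $1-e^{-cn}$ whenever the type of $(x,y)$ is within $\theta$ of $\nu$.
\end{lemma}

\begin{proof}
  Fix a stable $\mu$ and a dialogue $\pi$ with
  $\cost_\mu(\pi)\leq\rho+\eps/2$. Let it have $\ell'$ messages from an
  alphabet $U$, and put $\eps'=\eps/(12\ell')$. Let $P_i$ be the distribution
  of message $i$ given the speaker's input and the earlier messages. Take
  also its distribution under $\mu$ given the listener's input and the earlier
  messages (arbitrary where undefined). Mix the latter with the uniform
  distribution, with weights $2^{-\eps'}$ and $1-2^{-\eps'}$, and call the
  result $Q_i$. As $Q_i$ is positive, the expectation $d_i(x,y)$ of
  $\log(P_i/Q_i)$ in a run of $\pi$ is finite for every pair in $M^2$. Let
  $d_i\geq 0$ be its average under $\mu$. By the chain rule,
  $\sum_i d_i\leq\cost_\mu(\pi)+\ell'\eps'$. Choose $\theta_\mu\in(0,1)$ such
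  that for every $i$, the average of $d_i(x,y)$ under any distribution within
  $\theta_\mu$ of $\mu$ is at most $d_i+\eps'$.

  The procedure for $\mu$ simulates $n$ independent runs of $\pi$, one per
  column. For message $i$, let $P$ and $Q$ be the products over the columns
  of $P_i$ and $Q_i$. The speaker knows $P$ and the listener knows $Q$. Put
  $D=(d_i+2\eps')n$. The parties share a list of $|U|^n\ceil{2^{\eps'n}}$
  independent, uniform points $(w,a)\in U^n\times[0,1]$, each with an
  independent random tag of $\floor{(d_i+5\eps')n}$ bits. The speaker selects
  the first point with $a<P(w)$ and sends its tag. If there is such a point,
  its $w$ has distribution $P$. The listener selects the first point that has
  this tag and satisfies $a<2^DQ(w)$. A party that finds no point continues
  arbitrarily.

  Let the type of $(x,y)$ be within $\theta_\mu$ of $\mu$. The simulation
  follows the $n$ true runs until one of three events occurs. First, the
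  speaker may find no point, which has probability at most
  $\exp(-2^{\eps'n})$. Second, we may have $\log(P(w)/Q(w))>D$. In the true
  runs, this logarithm is a sum of $n$ independent, bounded variables with
  total mean at most $(d_i+\eps')n$, so the event has probability
  $e^{-\Omega(n)}$ by Hoeffding's inequality~\cite{Hoeffding}. Third, another
  point with $a<2^DQ(w)$ may carry the same tag. The expected number of points
  satisfying this inequality is at most $\ceil{2^{\eps'n}}2^D$, so the event
  has probability at most $4\cdot 2^{-2\eps'n}$. If none of the events occurs,
  Bob obtains $x\oplus y$ in all columns, because $\pi$ never errs. The number
  of bits is at most $n\sum_i(d_i+5\eps')\leq(\rho+\eps)n$.

  The stable distributions form a compact set. Cover it by finitely many open
  balls, with centers $\mu$ and radii $\theta_\mu/3$, take the procedures of
  the centers, and let $\theta$ be the smallest radius. A distribution $\nu$
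  as in the lemma is within $\theta$ of a stable distribution, and so within
  $2\theta_\mu/3$ of some center $\mu$. Every type within $\theta$ of $\nu$ is
  then within $\theta_\mu$ of $\mu$.
\end{proof}

\subsection{A Reduce-scatter Algorithm}

To use Lemma~\ref{lem:compress}, we need a vector against which almost all
inputs are almost stable. We obtain it as the sum of the inputs of a few
processors, found by sampling. All other processors then talk to holders of
this one vector, in parallel.

Fix $0<\eps\leq 1/2$ and the constants of Lemma~\ref{lem:compress}. Let
\begin{displaymath}
  t=\ceil{1/\eps},\qquad h=\ceil{N/\theta}+\kappa t,
\end{displaymath}
and let $k\geq h/\eps$ be a multiple of $t$. We assume $m\geq p\geq p_0$ for a
large constant $p_0$. In terms like $O(\eps n)$, the hidden factor depends only
on $M$. All other constants may also depend on $\eps$.

The processors are divided into $g=\floor{p/k}$ \emph{clusters} of at least $k$
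and fewer than $2k$ processors. The first $k$ processors of a cluster are its
\emph{collectors}. We add fewer than $tk$ zero columns so that $tk$ divides
$m$, and permute the columns uniformly at random by the seed. The vectors are
cut into \emph{segments} of $n$ columns, with $n=m$ for reduce-scatter and
$n=m/t$ for allreduce. A segment consists of $k$ equal \emph{slices}, one for
each collector. The slices are grouped into $t$ equal \emph{parts}.

Each cluster first assigns roles. Its processors send each other their first
$\ceil{\eps m/k}$ columns, the \emph{sample}, and all perform the same
computation on it. They start with an empty set of \emph{leaders}. Let $Y$
denote the sum of the vectors of the current leaders. As long as there is a
non-leader $r$ for which $(V_r[j],Y[j])$ is unstable in more than a fraction
$\theta$ of the sample columns, the first such $r$ becomes a leader. This
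lowers the sample average of $|Y[j]\oplus M|$ by more than $\theta$, so there
are at most $N/\theta$ leaders. For each remaining processor $r$, the sample
type of $(V_r,Y)$ now has a class. These processors are formed into
\emph{teams} of exactly $t$ \emph{members} with the same class, which leaves
fewer than $\kappa t$ over. The leaders and the leftover processors are the
\emph{uploaders}. A cluster has at most $h\leq\eps k$ of them.

\begin{algorithm}
  \caption{The reduce-scatter algorithm. All steps except the call to the
    algorithm of~\cite{Traff} are local to the clusters. The vector $Y$ is the
    sum of the inputs of the leaders of the cluster.}
  \label{alg:redscat}
  \begin{algorithmic}
    \Procedure{Upload}{segment}
    \State Each uploader sends slice $i$ of its input to collector $i$, for all $i$
    \EndProcedure
    \Procedure{ClusterReduce}{segment}
    \State (1) The collectors send part $i$ of $Y$ to member $i$ of each team
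    \State (2) In each team, for all members $r\neq i$, run the procedure of the class on part $i$,
    \State \hspace{1.3em} with $r$ as Alice on its input and $i$ as Bob on $Y$
    \State (3) Member $i$ adds the $t-1$ substitutes to part $i$ of its own input
    \State \hspace{1.3em} and sends the slices of the sum to their collectors
    \State (4) Each collector adds up the slices from all teams and all uploaders
    \EndProcedure
    \Procedure{ReduceScatter}{}
    \State Exchange the sample and assign roles
    \State \Call{Upload}{all columns}; \Call{ClusterReduce}{all columns}
    \State The $g$ collectors of each slice run the reduce-scatter algorithm of~\cite{Traff},
    \State \hspace{1.3em} reducing each column to the cluster of its owner
    \State The collectors send the results to the owners
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

The algorithm is shown as Algorithm~\ref{alg:redscat}. In Step~(2), Bob learns
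$x\oplus y$ but in general not $x$. He picks any \emph{substitute} $x'$ with
$x'\oplus y=x\oplus y$, or an arbitrary vector if the procedure has failed and
there is none. By commutativity, replacing $x$ by $x'$ does not change a sum
that has $y$ as one of its terms. This can be repeated for any number of
inputs with the same $y$.

\begin{lemma}
  \label{lem:cluster}
  With probability $1-e^{-\Omega(m)}$, in all clusters and for all segments,
  \textsc{Upload} and \textsc{ClusterReduce} leave each collector with the sum
  of the inputs of its cluster on its slice. For every input and seed, the
  sample exchange, \textsc{Upload} and \textsc{ClusterReduce} take $O(1)$
  rounds, with bandwidth terms $O(\eps m)$, $(b+O(\eps))n$ and
  $(\rho+O(\eps))n$, respectively.
\end{lemma}

\begin{proof}
  The sample and each part are uniformly random sets of $\Omega(m)$ columns,
  and a column of a cluster takes at most $N^{2k}$ values. Hoeffding's
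  inequality holds for sampling without replacement~\cite{Hoeffding}. With
  probability $1-e^{-\Omega(m)}$, the types of the inputs of a cluster on the
  sample and on all parts are therefore within $\theta/2$ of their type on all
  columns. Then, whichever leaders are chosen, the type of $(V_r,Y)$ on each
  part is within $\theta$ of its sample type, and Lemma~\ref{lem:compress}
  applies. There are $O(p)\leq O(m)$ clusters and two-party runs, so all
  succeed with probability $1-e^{-\Omega(m)}$. The sum in Step~(4) includes the
  leaders and thus has $Y$ as a term. It is therefore correct.

  For the cost, consider an exchange within the clusters in which all data are
  available at the start, all lengths are known throughout the cluster, and no
  processor sends or receives more than $B$ bits. We call $B$ the \emph{load}.
  Cut the messages into packets of at most $u=\ceil{\eps n/(k\ell)}$ bits. The
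  packets form a bipartite multigraph between senders and receivers of degree
  at most $B/u+2k$. By K\H{o}nig's edge coloring theorem, they can be scheduled
  in that many rounds, with bandwidth term at most $B+2ku=B+O(\eps n)$. All
  lengths in our algorithm follow from the seed and the sample, so the
  schedules are valid even when a two-party run fails.

  The sample exchange has load $O(\eps m)$. In \textsc{Upload}, an uploader
  sends at most $bn+k$ bits and a collector receives at most
  $h\ceil{bn/k}=O(\eps n)$ bits. In Steps~(1) and~(3), a member handles $n/t$
  elements and a collector at most $(2k/t)(n/k)$ elements, so the load is
  $O(\eps n)$.

  A team performs Step~(2) as at most $\ell$ exchanges, one for each message of
  its procedure. Every member is Alice in $t-1$ runs and Bob in $t-1$ runs of
  the \emph{same} procedure. In each exchange it therefore sends $t-1$ and
  receives $t-1$ messages of the same length, whichever party speaks. The loads
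  add up to at most $(t-1)(\rho+\eps)n/t$. The teams are disjoint and need not
  wait for each other, so all finish within $(\rho+\eps)n/u+2k\ell$ rounds of at
  most $u$ bits. This gives the bandwidth term $(\rho+O(\eps))n$. All round
  counts are constant since $m/u=O(1)$.
\end{proof}

\begin{theorem}
  \label{thm:redscat}
  For every finite commutative monoid $M$ and $\eps>0$ there are $p_0,C$ and
  $c>0$ such that for all $m\geq p\geq p_0$ and any owners of the columns, a
  randomized algorithm solves the reduce-scatter problem in at most
  $\ceil{\log_2 p}+C$ rounds, with volume at most $(\rho(M)+\eps)(p-1)m$ and
  error at most $e^{-cm}$.
\end{theorem}

\begin{proof}
  We use Algorithm~\ref{alg:redscat}. The error bound follows from
  Lemma~\ref{lem:cluster}. The $k$ calls to the algorithm of~\cite{Traff} run on
  disjoint sets of processors and take $\ceil{\log_2 g}$ rounds. Everything else
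  takes $O(1)$ rounds. The volume of a step is at most $p$ times its bandwidth
  term, which gives $(\rho+O(\eps))pm$ for the sample exchange and
  \textsc{ClusterReduce}. At most $\eps p$ processors upload, with volume
  $O(\eps pm)$. The last two steps transfer at most $g\leq\eps p$ elements per
  column. The total is $(\rho+O(\eps))(p-1)m$, and it remains to scale $\eps$.
\end{proof}

The saving is in total volume. If all processors but one hold the zero vector,
that processor has to deliver all of its foreign columns. For equal blocks,
the worst-case bandwidth term of reduce-scatter therefore cannot be improved
by a constant factor for any $M$. For allreduce, it can.

\subsection{An Allreduce Algorithm}

In allreduce, all processors spend time receiving $bm$ bits of result. The
uploaders are so few that they can be excused from forwarding the result, and
can use this time to upload the next segment. This is shown as
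Algorithm~\ref{alg:allreduce}.

\begin{algorithm}
  \caption{The allreduce algorithm on $t$ segments of $n=m/t$ columns.}
  \label{alg:allreduce}
  \begin{algorithmic}
    \Procedure{AllReduce}{}
    \State Exchange the sample and assign roles
    \State \Call{Upload}{segment $1$}
    \For{$s=1,\ldots,t$}
    \State (a) \Call{ClusterReduce}{segment $s$}
    \State (b) The $g$ collectors of each slice run the allreduce algorithm of~\cite{Traff}
    \State (c) The collectors divide the result evenly among the team members of the cluster
    \State (d) Each member sends its share to all other processors of the cluster,
    \State \hspace{1.3em} in one exchange with \Call{Upload}{segment $s+1$} if $s<t$
    \EndFor
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:allreduce}
  For every finite commutative monoid $M$ and $\eps>0$ there are $p_0,C$ and
  $c>0$ such that for all $m\geq p\geq p_0$, a randomized algorithm solves the
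  allreduce problem in at most $C\log_2 p$ rounds, with bandwidth term at most
  $(b+\rho(M)+\eps)m$ and error at most $e^{-cm}$.
\end{theorem}

\begin{proof}
  Correctness of Algorithm~\ref{alg:allreduce} follows from
  Lemma~\ref{lem:cluster}. The sample and the first upload contribute
  $O(\eps m)$ to the bandwidth term, since $n\leq\eps m$. In each iteration,
  Step~(a) contributes $(\rho+O(\eps))n$. With the slices padded to $g$ equal
  blocks, Step~(b) contributes at most $2\ceil{b}(n/k+g)$. This is $O(\eps n)$
  because $g\leq tn/k\leq\eps n$.

  A cluster of $k'$ processors has at least $(1-\eps)k'$ members, so Step~(c)
  has load $O(\eps n)$. In Step~(d), a member sends at most $k'$ copies of at
  most $\ceil{n/((1-\eps)k')}$ elements, which is $(b+O(\eps))n$ bits. An
  uploader sends only its next segment. A processor receives at most one result
  segment and $O(\eps n)$ uploaded bits. The load is thus $(b+O(\eps))n$. The $t$
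  iterations give a bandwidth term of $(b+\rho+O(\eps))m$ in
  $2t\ceil{\log_2 g}+O(1)$ rounds. We again scale $\eps$.
\end{proof}

\section{The Lower Bounds}

For a pair $e$ of processors, the \emph{record} $\Pi_e$ lists the messages
between them, with directions and round numbers. We write $\Pi_r$ for the
records of all pairs containing $r$, and $\Pi$ for all records. Each pair has
two ends, so Shearer's inequality~\cite{Shearer} gives
\begin{eqnarray}
  \label{eq:shearer}
  \sum_r H(\Pi_r\mid\Theta) & \geq & 2H(\Pi\mid\Theta)
\end{eqnarray}
for any random variable $\Theta$. To see this, order the pairs and expand each
$H(\Pi_r\mid\Theta)$ by the chain rule. The term for $e$ does not grow if we
condition on all earlier records instead of only those at $r$.

\subsection{The Volume of Reduce-scatter}

The next lemma charges each processor both for what it learns and for what it
reveals. Although every message is seen by two processors, the charges add up
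to no more than the volume.

\begin{lemma}
  \label{lem:symm}
  Let the inputs $V_0,\ldots,V_{p-1}$ be independent given $\Theta$. The
  expected volume of any deterministic algorithm is at least
  $\sum_r\bigl(I(\Pi_r;\Theta\mid V_r)+I(\Pi_r;V_r\mid\Theta)\bigr)$.
\end{lemma}

\begin{proof}
  Given $V_r$, the concatenation of the messages received by $r$ is a
  prefix-free encoding of $\Pi_r$. Its expected length is therefore at least
  \begin{eqnarray*}
    H(\Pi_r\mid V_r) & = &
    I(\Pi_r;\Theta\mid V_r)+H(\Pi_r\mid\Theta)-I(\Pi_r;V_r\mid\Theta) \quad .
  \end{eqnarray*}
  By conditional independence,
  $H(\Pi\mid\Theta)\geq I(\Pi;V_0,\ldots,V_{p-1}\mid\Theta)\geq
  \sum_r I(\Pi_r;V_r\mid\Theta)$. Sum over $r$ and apply~(\ref{eq:shearer}).
\end{proof}

\begin{lemma}
  \label{lem:complete}
  There is a function $\eta$, depending only on $N$, with $\eta(0)=0$ and
  $\eta(\delta)=O(\delta^{1/3}\log(1/\delta))$ as $\delta\to 0$, such that the
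  following holds. If after a protocol $\pi_0$ Bob can output $x\oplus y$ with
  error at most $\delta$ on every pair, then some dialogue $\pi$ has
  $\cost_\mu(\pi)\leq\cost_\mu(\pi_0)+\eta(\delta)$ for all $\mu$.
\end{lemma}

\begin{proof}
  Given $y$ and the transcript $\tau$, the distribution of Bob's output does not
  depend on $x$. Let him output its most likely value, which at most doubles the
  error. This settles $\delta=0$. Put $\lambda=\delta^{1/3}$ and
  $\zeta=4N^2\lambda$. If $\zeta>1/2$, take $\eta(\delta)=b$ and let Alice send
  $x$.

  Otherwise, write the probability of $\tau$ on $(x,y)$ as $f_\tau(x)g_\tau(y)$,
  and let $w_\tau$ be its maximum over all pairs. Then $\sum_\tau w_\tau\leq N^2$.
  Call $x$ \emph{light} for $\tau$ if $f_\tau(x)<\lambda\max f_\tau$, and
  similarly for $y$. Call $\tau$ \emph{bad} if the output is wrong for some pair
  with neither element light. Summing the errors over all pairs gives
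  $\lambda^2\sum_{\tau\ \mathrm{bad}}w_\tau\leq 2N^2\delta$. On any pair, the
  transcript is thus bad with probability at most $2N^2\lambda$. Each input is
  light with probability at most $\lambda\sum_\tau w_\tau\leq N^2\lambda$.

  Extend $\pi_0$ as follows. Bob says whether $y$ is light. Alice sends $x$ if
  $\tau$ is bad or one of the inputs is light, and a blank otherwise. The result
  is a dialogue. The two new messages together take at most $2N+2$ values, and
  one fixed value with probability at least $1-\zeta$. They raise the cost by at
  most twice their entropy. We may take
  $\eta(\delta)=2H_2(\zeta)+2\zeta\log(2N+2)$, with $H_2$ the binary entropy
  function.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  Let $M$ be a finite commutative monoid. For all $p\geq 2$, $m\geq 1$ and any
  owners of the columns, every reduce-scatter algorithm with error at most
  $\delta$ has expected volume at least $(\rho(M)-\eta(\delta))(p-1)m$ on some
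  input, regardless of the number of rounds.
\end{theorem}

\begin{proof}
  Fix a stable $\mu$. Let $\mu(\cdot\mid y)$ be the conditional distribution of
  $x$, taken to be concentrated on $0$ when $y$ has probability zero. For every
  $y$, it produces only stable pairs. Draw $\Theta=(Y_1,\ldots,Y_m)$ with
  independent entries from the $y$-marginal of $\mu$. In column $j$, give $Y_j$ to
  the owner and independent samples from $\mu(\cdot\mid Y_j)$ to all other
  processors. The inputs are independent given $\Theta$.

  Fix a processor $r$, and let $J_r$ be the set of columns that it does not own.
  Write $X$ and $Y$ for $V_r$ and $\Theta$ restricted to $J_r$. Let $Z$ consist of
  the seed and the $Y_j$ with $j\notin J_r$. We apply Lemma~\ref{lem:symm} for each
  seed and average. The term for $r$ becomes
  \begin{eqnarray*}
    T_r & = & I(\Pi_r;Y\mid X,Z)+I(\Pi_r;X\mid Y,Z) \quad .
  \end{eqnarray*}

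  For $j\in J_r$, we define a protocol $\pi_j$ on a single pair $(x,y)$. The parties
  publicly draw $D_j=(Z,X_{<j},Y_{>j})$ and set $X_j=x$, $Y_j=y$. Alice privately
  draws $X_{>j}$ given $Y_{>j}$, and then knows $V_r$. Bob privately draws $Y_{<j}$
  given $X_{<j}$, then knows $\Theta$, and draws the inputs of all other processors.
  They run the algorithm, with Alice as $r$ and Bob as everyone else. The transcript
  is $(D_j,\Pi_r)$.

  Bob simulates the owner of column $j$. For any pair $(x,y)$, with probability at
  least $1-\delta$ he obtains $x\oplus y\oplus x_1\oplus\cdots\oplus x_{p-2}$, where
  the $x_i$ are the entries that he drew for this column. Each $(x_i,y)$ is stable,
  so he can choose $z_i$ with $y\oplus x_i\oplus z_i=y$. Adding all $z_i$ to the
  result gives $x\oplus y$. By Lemma~\ref{lem:complete},
  $\cost_\mu(\pi_j)\geq\inf_\pi\cost_\mu(\pi)-\eta(\delta)$, with the infimum over
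  dialogues.

  When $(x,y)$ is drawn from $\mu$, the simulated inputs have the distribution
  defined above. The pairs $(X_j,Y_j)$ are independent of each other and of $Z$.
  Hence,
  \begin{eqnarray*}
    \cost_\mu(\pi_j) & = & I(\Pi_r;X_j\mid Y_j,D_j)+I(\Pi_r;Y_j\mid X_j,D_j) \\
    & \leq & I(\Pi_r;X_j\mid Y,X_{<j},Z)+I(\Pi_r;Y_j\mid X,Y_{>j},Z) \quad .
  \end{eqnarray*}
  The inequality holds because $Y_{<j}$ is independent of $X_j$ given $(Y_j,D_j)$,
  and $X_{>j}$ is independent of $Y_j$ given $(X_j,D_j)$. By the chain rule, the
  right-hand sides add up to $T_r$ over $j\in J_r$. Since $\sum_r|J_r|=(p-1)m$, the
  expected volume is at least $(p-1)m(\inf_\pi\cost_\mu(\pi)-\eta(\delta))$. This
  bounds the expected volume on the worst input for every stable $\mu$.
\end{proof}

Theorems~\ref{thm:redscat} and~\ref{thm:lower} together give the main result.

\begin{corollary}
  \label{cor:main}
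  For every finite commutative monoid $M$, the least volume of a randomized
  reduce-scatter algorithm with error at most $1/m$ is
  \begin{displaymath}
    (\rho(M)+o(1))(p-1)m
  \end{displaymath}
  as $p\to\infty$, uniformly in $m\geq p$ and in the owners of the columns.
\end{corollary}

\subsection{The Number of Rounds for Allreduce over a Group}

For groups, Theorem~\ref{thm:allreduce} gains nothing, and we turn to the number
of rounds. An algorithm is \emph{static} if it is deterministic and always correct,
and its partners and message lengths do not depend on the input. The contents of
the messages remain arbitrary.

\begin{theorem}
  \label{thm:rounds}
  Let $M$ be an abelian group of order $2^b$ for an integer $b\geq 1$, and let
  $p\geq 2$ divide $m$. The least number of rounds of a static allreduce algorithm
  with bandwidth term at most $2bm(p-1)/p$ is $2\ceil{\log_2 p}$ if $p$ is odd, and
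  $2\ceil{\log_2 p}-1$ if $p$ is even.
\end{theorem}

\begin{proof}
  Put $q=\ceil{\log_2 p}$, $n=bm$ and $A=2n(p-1)/p$. For odd $p$, the upper bound is
  the algorithm of~\cite{Traff}. For even $p$, we use the exchange step known from
  hybrid hypercube algorithms~\cite{vandeGeijn}. Two halves of the processors run
  the reduce-scatter phase of~\cite{Traff} separately, exchange and add corresponding
  blocks of $2n/p$ bits, and run the allgather phase. This takes $2(q-1)+1$ rounds,
  with bandwidth term $(2(p/2-1)+1)2n/p=A$.

  For the lower bound, take an algorithm with $R\leq 2q-1$ non-empty rounds, in which
  the longest message of round $s$ has $a_s$ bits and $\sum_s a_s\leq A$. Let the
  inputs be independent and uniform. Write $\Pi_e^s$ for the record of $e$ up to round
  $s$, and $K_r^s=(V_r,\Pi_r^s)$ for what $r$ then knows. Since $K_r^s$ depends on at
  most $2^s$ inputs, it is independent of $W$ for $s<q$. In particular, $R\geq q$.

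  \emph{Step 1: The equality case of the volume bound.} The volume bound itself is not
  claimed as new. We derive it to see what equality implies. If two inputs have the
  same records, then so does any mixture of their vectors. Changing one processor's
  vector changes $W$, which another processor must notice. Hence $\Pi$ determines the
  input, and $H(\Pi\mid W)=(p-1)n$. Processor $r$ receives at most $A$ bits, $K_r^R$
  determines $W$, and $H(V_r)=H(W)$. Thus
  \begin{displaymath}
    A\geq H(\Pi_r\mid V_r)=H(\Pi_r,V_r\mid W)\geq H(\Pi_r\mid W) \quad .
  \end{displaymath}
  By~(\ref{eq:shearer}), the right-hand sides add up to at least $2(p-1)n=pA$. So
  equality holds everywhere, and we obtain the following.
  \begin{enumerate}
  \item[(i)] $H(\Pi_r\mid W)=A=\sum_s a_s$. In round $s$, every processor sends and
    receives exactly $a_s$ bits, and the message $F$ received by $r$ has
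    $H(F\mid K_r^{s-1})=a_s$.
  \item[(ii)] The records $\Pi_e$ are independent given $W$.
  \end{enumerate}
  For~(ii), note that the proof of~(\ref{eq:shearer}) is now tight for every order of
  the pairs. Let $e=\{i,j\}$ and let $E$ be a set of other pairs. Then
  $H(\Pi_e\mid(\Pi_f)_{f\in E},W)$ does not change if we keep only the pairs in $E$ that
  contain $i$. Applying this once more with $j$ leaves no pair.

  \emph{Step 2: Each $\Pi_e$ is a function of $\Pi_e^q$ and $W$.} We may assume $R>q$.
  For $s>q$, let $E_s$ be the set of processors reachable from the two ends of $e$ by
  chains of messages in rounds $q+2,\ldots,s$, with $E_{q+1}=e$. Since
  $|E_R|\leq 2^{R-q}<p$, there is a processor $v\notin E_R$.

  Let inputs $V,V'$ agree on $\Pi_e^q$ and on all $\Pi_f$, $f\neq e$, and let $V''$ be a
  mixture of their vectors. Up to round $q$, the three runs have the same records. For
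  $s>q$, every $r\notin E_s$ has the same $\Pi_r^s$ in the three runs, by induction on
  $s$. Indeed, $r$ and its sender in round $s$ have the same earlier records in all three
  runs. On $V''$, each therefore sends what it sends on $V$ or on $V'$, and these
  messages agree because $r\notin e$.

  Now let $V''$ be $V$ with the vector of one processor $r\neq v$ taken from $V'$.
  Processor $v$ has the same output on $V$ and $V''$, so $V_r=V'_r$. Thus $V$ and $V'$
  differ at most at $v$. Since they give the same $\Pi_v$, no other processor can tell
  them apart, and $V=V'$. We have shown that $\Pi_e^q$ and the other records determine
  $\Pi_e$. By~(ii), $H(\Pi_e\mid\Pi_e^q,W)=0$.

  \emph{Step 3: Information about $W$ at most doubles per round.} Let $F$ be sent from
  $j$ to $i$ in a round $s>q$, and let $e=\{i,j\}$. By Step~2 and~(i),
  \begin{displaymath}
    I(W;K_i^s)-I(W;K_i^{s-1})=H(F\mid K_i^{s-1})=a_s
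    \leq H(F\mid\Pi_e^q)=I(W;F\mid\Pi_e^q)\leq I(W;K_j^{s-1}) .
  \end{displaymath}
  All processors end with $I(W;K_r^R)=n$ and gain the same amount in each such round.
  Hence $\sigma=I(W;K_r^q)=n-\sum_{s>q}a_s$ does not depend on $r$, and
  $n\leq 2^{R-q}\sigma$.

  \emph{Step 4: Bounding $\sigma$.} By~(i), $H(\Pi_e^q)$ equals the total length of the
  messages in $\Pi_e^q$. This is so also when two messages cross on $e$ in one round,
  since each is a function of the earlier knowledge of the receiver of the other. Put
  $\iota_r=\sum_{e\ni r}I(W;\Pi_e^q)$. By~(i), (ii) and Step~2,
  \begin{displaymath}
    A=\sum_{e\ni r}H(\Pi_e^q\mid W)=2\sum_{s\leq q}a_s-\iota_r ,
    \qquad\mbox{so}\qquad \sigma=\frac{n}{p}+\frac{\iota_r}{2} \quad .
  \end{displaymath}
  If $e$ carries at most one message in round $q$, then $\Pi_e^q$ is a function of some
  $K_j^{q-1}$ and is independent of $W$. At most one pair containing $r$ carries two
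  messages in round $q$, so $\iota_r\leq\sigma$. This gives $\sigma\leq 2n/p$, and
  $R\geq 2q-1$ by Step~3. If $p$ is odd, the processors cannot all exchange in pairs in
  round $q$, so $\iota_r=0$ for some $r$. Then $\sigma=n/p$ and $R\geq 2q$, contrary to
  our assumption.
\end{proof}

\section{Consequences for the MPI Operators}
\label{sec:mpi}

It remains to evaluate $\rho$. We use two published results. By~\cite{BGPW}, the
information complexity of the and of two bits, for protocols that are correct on all
inputs, has maximum $C_{\mathrm{DISJ}}\approx 0.4827$ over the distributions that give
$(1,1)$ probability zero. By~\cite{Braverman}, equality of strings of any length has an
error-free protocol whose cost under every distribution is at most an absolute constant.

\begin{proposition}
  \label{prop:values}
  A finite commutative monoid $M$ has $\rho(M)=b$ if and only if it is a group. On
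  $b$-bit words,
  \begin{enumerate}
  \item $\rho=b$ for addition modulo $2^b$ and exclusive or (\mpi{SUM}, \mpi{BXOR}),
  \item $b-1\leq\rho<b$ for multiplication modulo $2^b$ (\mpi{PROD}),
  \item $\rho=C_{\mathrm{DISJ}}\,b$ for bitwise or and bitwise and (\mpi{BOR},
    \mpi{BAND}),
  \item $\rho=O(\log b)$ for maximum and minimum (\mpi{MAX}, \mpi{MIN}), $b\geq 2$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  If $G$ is a subgroup of $M$, the uniform distribution on $G^2$ is stable, and under it
  Bob learns $x$ in any dialogue. Thus $\rho\geq\log|G|$. This settles groups, and the odd
  residues give the lower bound for multiplication.

  Suppose that $M$ is not a group, and let $s$ be the sum of all its elements. Then
  $x\oplus s\neq 0$ for all $x$, since otherwise every element would have an inverse. For
  a stable $\mu$, let $\lambda$ be the probability that $(s,Y)$ is stable. When it is not,
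  $X\neq s$. Sending $x$ therefore costs at most $\lambda\log N+(1-\lambda)\log(N-1)$. In a
  second dialogue, Bob says whether $(s,y)$ is stable. If so, Alice sends $x\oplus s$, and
  Bob adds $y\oplus z$, where $y\oplus s\oplus z=y$. If not, she sends $x$. This costs at
  most $H_2(\lambda)+\log(N-1)$. The smaller of the two bounds is continuous in $\lambda$
  and less than $\log N$ on all of $[0,1]$. Hence $\rho<b$.

  For the or of single bits, only $(x,y)=(1,0)$ is unstable. Bob can compute $x\vee y$ from
  $x\wedge\neg y$ and conversely, and announcing $x\wedge\neg y$ costs nothing under a
  stable distribution. Thus $\rho=C_{\mathrm{DISJ}}$. A vector of $m$ words is a vector of
  $bm$ bits. Applying Theorem~\ref{thm:redscat} to either view and Theorem~\ref{thm:lower}
  to the other shows that the constant for words is $b$ times the constant for bits.
  Bitwise and is isomorphic to bitwise or.

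  For maximum, the parties find the longest common prefix of $x$ and $y$ by binary search
  with $O(\log b)$ equality tests. Each has cost $O(1)$ conditioned on the transcript so
  far. They then know whether $x>y$. If so, Alice sends $x$, but under a stable
  distribution this has probability zero. Minimum is isomorphic to maximum.
\end{proof}

\begin{corollary}
  For every finite commutative monoid that is not a group, all large $p$ and $m\geq p$,
  randomized algorithms with $O(\log p)$ rounds and exponentially small error beat both
  the reduce-scatter volume $(p-1)bm$ and the allreduce bandwidth term $2bm(p-1)/p$ by a
  constant factor. The allreduce bandwidth term is at most $1.483\,bm$ for bitwise or and
  bitwise and, and $(b+O(\log b))m$ for maximum and minimum.
\end{corollary}

If one processor holds a uniform vector and the others hold zero, Fano's inequality shows
that any allreduce algorithm with error $\delta$ has bandwidth term at least
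$(1-\delta)bm-1$. The bound for maximum and minimum is thus optimal up to the
$O(m\log b)$ term.

These results concern communication only, and the algorithms are not ready for use in a
library. As written, the procedures of Lemma~\ref{lem:compress} use time and shared
randomness exponential in the vector length, and $p_0$ is at least $|M|$. Floating point
addition is not associative and is not covered.

\section{Summary}

We determined the leading constant of the reduce-scatter volume for every finite
commutative monoid, for randomized algorithms with vanishing error, and showed that it can
be approached with a constant number of rounds beyond $\ceil{\log_2 p}$. The black box
volume is asymptotically optimal exactly for groups. For all other such monoids and large
$p$, the worst-case bandwidth term of allreduce can be lowered as well. For groups of order
$2^b$, no static algorithm with the bandwidth term of Tr\"aff's allreduce algorithm can
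save a round when $p$ is odd, or more than one round when $p$ is even.

We have not determined the best bandwidth constant of allreduce for general $M$. It lies
between $b$ and $b+\rho(M)$. It is also open which constants deterministic algorithms can
reach, and how much of the saving survives when local computation must take linear time.

\begin{thebibliography}{99}

\bibitem{BBCR}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao.
How to compress interactive communication.
\emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem{Barnett}
M.~Barnett, R.~Littlefield, D.~G. Payne, and R.~van~de~Geijn.
Global combine algorithms for 2-D meshes with wormhole routing.
\emph{Journal of Parallel and Distributed Computing}, 24(2), 1995.

\bibitem{Braverman}
M.~Braverman.
Interactive information complexity.
\emph{SIAM Journal on Computing}, 44(6), 2015.

\bibitem{BEOPV}
M.~Braverman, F.~Ellen, R.~Oshman, T.~Pitassi, and V.~Vaikuntanathan.
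A tight bound for set disjointness in the message-passing model.
In \emph{54th IEEE Symposium on Foundations of Computer Science (FOCS)}, 2013.

\bibitem{BGPW}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
From information to exact communication.
In \emph{45th ACM Symposium on Theory of Computing (STOC)}, 2013.

\bibitem{BravermanRao}
M.~Braverman and A.~Rao.
Information equals amortized communication.
\emph{IEEE Transactions on Information Theory}, 60(10), 2014.

\bibitem{Shearer}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{Journal of Combinatorial Theory, Series A}, 43(1), 1986.

\bibitem{DFHL}
Y.~Dagan, Y.~Filmus, H.~Hatami, and Y.~Li.
Trading information complexity for error.
\emph{Theory of Computing}, 14, 2018.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
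\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem{Lu}
T.~Lu, X.~He, Q.~Yan, and X.~Tang.
Chunk granularity and load tradeoffs for AllReduce on even square tori.
arXiv:2612.38332, 2026.

\bibitem{MaIshwar}
N.~Ma and P.~Ishwar.
Some results on distributed source coding for interactive function computation.
\emph{IEEE Transactions on Information Theory}, 57(9), 2011.

\bibitem{MPI}
MPI Forum.
\emph{MPI: A Message-Passing Interface Standard, Version 4.1}, 2023.

\bibitem{PatarasukYuan}
P.~Patarasuk and X.~Yuan.
Bandwidth optimal all-reduce algorithms for clusters of workstations.
\emph{Journal of Parallel and Distributed Computing}, 69(2), 2009.

\bibitem{PVZ}
J.~M. Phillips, E.~Verbin, and Q.~Zhang.
Lower bounds for number-in-hand multiparty communication complexity, made easy.
arXiv:1107.2559, 2011.

\bibitem{Sun}
H.~Sun.
The capacity of interactive secure summation.
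arXiv:2610.29954, 2026.

\bibitem{Traff}
J.~L. Tr\"aff.
Optimal, non-pipelined reduce-scatter and allreduce algorithms.
arXiv:2410.14234, 2024.

\bibitem{vandeGeijn}
R.~van~de~Geijn.
On global combine operations.
\emph{Journal of Parallel and Distributed Computing}, 22:324--328, 1994.

\bibitem{ZhouSun}
Y.~Zhou and H.~Sun.
On the computation rate of all-reduce.
arXiv:2602.22482, 2026.

\end{thebibliography}

\end{document}
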